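# Client Reuse in Nonconvex Federated Learning: Near-Optimal Cohort Size in Moderate Dimension via Importance Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) replaces the global objective by a surrogate built from the participating clients. Importance weights make this surrogate unbiased when participants are drawn afresh, but not when they are reused. We ask how many distinct clients a whole nonconvex training run needs. Clients are recruited independently, return exact gradients, and have gradient diversity uniformly bounded by $\zeta$.

We give a reweighting method, FedRWC, that trains on one fixed cohort. For a smooth global objective on $\mathbb R^d$, it finds a point with gradient norm at most $\epsilon\le\zeta$ using $\tilde O(\zeta^2/\epsilon^2+d\zeta/\epsilon)$ clients. For small $\epsilon$ and $d\le\zeta/\epsilon$, this is optimal up to logarithms: the whole run needs about as many clients as one gradient estimate. If every client is $L$-smooth, the initial gap is at most $\Delta$, and $\epsilon\le\min\{\zeta,L\Delta/\zeta\}$, a second variant uses $\tilde O(\zeta^2/\epsilon^2+\sqrt{dL\Delta\zeta}/\epsilon^{3/2})$ clients. The standard bounds are $\tilde O(d\zeta^2/\epsilon^2)$ and $O(L\Delta\zeta/\epsilon^3)$.

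The same method answers $k$ adaptive statistical queries to accuracy $\alpha$, with constant success probability, from $\tilde O(1/\alpha^2+\sqrt k/\alpha)$ samples. The best previous bound known to us is $\tilde O(\sqrt k/\alpha^2)$.

## 1 Introduction

In federated learning, a server trains a model on data held by many clients, only a few of which take part (McMahan et al., 2017). Wang et al. (2022) describe the consequence through a *surrogate objective*, the weighted loss of the participants. Its gradient differs from the global gradient by an *update gap*. They seek representative clients and use importance weights to make the surrogate gradient unbiased.

That argument requires the participants to be drawn after the current model has been fixed. In a large population, this means new clients in every round. Once a client is reused, the model depends on its data and unbiasedness is lost. This leaves a basic question: **how small can a cohort be and still represent the population for an entire training run?**

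Set the smoothness, initial gap and diversity to one. Estimating the gradient at one fixed point to accuracy $\epsilon$ takes $\epsilon^{-2}$ clients. There are two standard routes to an $\epsilon$-stationary point. Fresh sampling with variance reduction takes $\epsilon^{-3}$ clients. Making the surrogate accurate at every point takes about $d\epsilon^{-2}$ clients. At $d=1/\epsilon$, both give $\epsilon^{-3}$.

We show that $\tilde O(\epsilon^{-2})$ clients suffice for every $d\le1/\epsilon$. The method 1) splits the cohort into logarithmically many groups, 2) lets each group check the estimate passed on by the preceding one, and 3) changes the importance weights whenever two groups disagree. The weights absorb the bias caused by reuse, so later groups need to intervene less and less often.

### 1.1 Contributions

**From fresh sampling to a reweighted cohort.** We introduce FL with a ReWeighted Cohort (FedRWC). The variant FedRWC-R periodically resets its weights, and FedRWC-N adds noise to its checks.

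- FedRWC-R needs $\tilde O(\zeta^2/\epsilon^2+d\zeta/\epsilon)$ clients under uniformly bounded diversity (Corollary 4.2). Only the global objective has to be smooth, and $L,\Delta$ enter only through logarithms. For $d\le\zeta/\epsilon$ and small $\epsilon$, this matches the lower bound in Proposition 4.3 up to logarithms.
- For smooth clients and small $\epsilon$, FedRWC-N needs $\tilde O(\zeta^2/\epsilon^2+\sqrt{dL\Delta\zeta}/\epsilon^{3/2})$ clients (Corollary 4.5). If gradients are bounded, it can also be made differentially private.
- The underlying estimator attains, up to logarithms, the known lower bounds for adaptive statistical queries over large domains (Theorem 4.4).

We do not prove that our cohort sizes are optimal when the dimension term dominates.

**Table 1.** Distinct clients for $\|\nabla f(x)\|\le\epsilon$, with $L=\Delta=\zeta=1$ and logarithms omitted.

| Method | Clients | Additional requirement |
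|---|---|---|
| Fresh sampling, SGD | $\epsilon^{-4}$ | none |
| Fresh sampling, SPIDER or PAGE | $\epsilon^{-3}$ | smooth clients |
| Uniform convergence | $d\epsilon^{-2}$ | none |
| Global warm start | $d^{1/3}\epsilon^{-2}$ | smooth clients, minimizer in a known unit ball, exponential time |
| **FedRWC-R** | $\epsilon^{-2}+d\epsilon^{-1}$ | none |
| **FedRWC-N** | $\epsilon^{-2}+\sqrt d\,\epsilon^{-3/2}$ | smooth clients |
| Lower bound | $\epsilon^{-2}$ | none |

## 2 Related Work

**Client selection in FL.** Unbiased schemes choose probabilities from update norms (Chen et al., 2020) or from gradient diversity and local variance (Wang et al., 2022). Their weights correct for the sampling probabilities. Ours correct for the dependence of the model on clients that have already been used.

**Sample complexity of stationarity.** SPIDER and PAGE use $O(\zeta^2/\epsilon^2+L\Delta\zeta/\epsilon^3)$ fresh samples (Fang et al., 2018; Li et al., 2021). The lower bounds of Arjevani et al. (2023) and Peng et al. (2026) count gradient evaluations in high dimension, whereas we count distinct clients. Foster et al. (2019) obtain $\tilde\Theta(\zeta^2/\epsilon^2)$ samples for convex losses.

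Uniform convergence of gradients costs a factor $d$ (Mei et al., 2018). The warm-start idea of Lowy et al. (2024) reduces this to $d^{1/3}$ under the requirements in Table 1. Arora et al. (2023) study private stationarity, and we borrow their tree of gradient differences.

**Adaptive data analysis.** Dwork et al. (2015a) and Bassily et al. (2016) use privacy to answer adaptive queries, the latter with $\tilde O(\sqrt k/\alpha^2)$ samples. Over sufficiently large domains, $\Omega(\sqrt k/\alpha)$ samples are necessary (Hardt and Ullman, 2014; Steinke and Ullman, 2015; see Bassily et al., 2016). Lyu and Talwar (2025) prove stronger bounds for mechanisms whose answers also stay near the unweighted sample mean. Our answers need not stay near it.

Several of our ingredients are known:

- checking a proposed answer against a holdout, and counting short transcripts (Dwork et al., 2015b; Blum and Hardt, 2015);
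- reweighting after mistakes (Hardt and Rothblum, 2010) and calibration weights (Deville and Särndal, 1992);
- exploiting an analyst's limited memory (Zrnic and Hardt, 2019);
- reducing vector means to scalar queries (Feldman et al., 2017).

The new step is a cascade of mutually reweighted samples, together with a potential in which the unknown population value cancels.

## 3 Preliminaries

**Notations.** Clients are indexed by $z$, and $P$ is the population distribution. For a function $q$ on clients, $Pq$ is its expectation. We write $\operatorname{clip}(u)=\max\{-1,\min\{1,u\}\}$. All functions are assumed measurable.

An algorithm is $(\theta,\delta)$-*private* if replacing one entry of its input list changes any output probability from $p$ to at most $e^\theta p+\delta$.

**Global objective formulation.** The objective is
$$f(x)=\mathbb E_{z\sim P}F_z(x),\qquad \nabla f(x)=\mathbb E_{z\sim P}\nabla F_z(x),\qquad x\in\mathbb R^d .$$
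A finite weighted population is a special case. The server recruits $N$ clients independently from $P$, once. It may then request their exact gradients at any points.

**Surrogate formulation and update gap.** A *query* is a function $q$ from clients to $[-1,1]$, such as a rescaled gradient coordinate. A *trainer* chooses queries based on earlier answers. It may depend on $P$, but it sees the recruited clients only through those answers.

The cohort consists of independent groups $S_1,\dots,S_R$ of $n$ clients each. Group $\ell$ has a score function $s_\ell$, initially zero. Its surrogate value is
$$\pi_\ell=\frac1n\sum_{z\in S_\ell}\bigl(1+\operatorname{clip}(s_\ell(z))\bigr)q(z). \tag{1}$$
The update gap of an answer $a$ is $|a-Pq|$.

**Algorithm description.** For at most $k\ge1$ queries and target gap $\alpha\in(0,1)$, put
$$R=\lceil\log_2(k+1)\rceil+1,\qquad \gamma=\frac{\alpha}{4(R+1)} .$$

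> **Algorithm 1: answering a query $q$.**
> 1. Compute $\pi_1,\dots,\pi_R$ from (1), and set $a_0=0$.
> 2. For $\ell=1,\dots,R$, group $\ell$ *objects* if $|\pi_\ell-a_{\ell-1}|+e_\ell\ge4\ell\gamma$. If it objects, set $a_\ell=\pi_\ell+e'_\ell$. Otherwise set $a_\ell=a_{\ell-1}$.
> 3. For every objecting group $\ell\ge2$, put $b_\ell=\operatorname{sign}(a_\ell-a_{\ell-1})$ and update
> $$s_{\ell-1}\leftarrow s_{\ell-1}+\gamma b_\ell q,\qquad s_\ell\leftarrow s_\ell-\tfrac\gamma2 b_\ell q .$$
> 4. Answer $a_R$.

The perturbations $e_\ell,e'_\ell$ are specified in Sections 4.2 and 4.3.

To handle vectors we use Kashin's representation (Lyubarskii and Vershynin, 2010). There is an absolute constant $C_0\ge1$ with the following property. For every $d$, there are a matrix $U\in\mathbb R^{d\times2d}$ with $\|U\|_{\rm op}\le1$ and a map $c$ from the unit ball to $[-1,1]^{2d}$ such that $v=C_0Uc(v)/\sqrt{2d}$.

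Given vectors $v(z)$ and a radius $r$, the procedure $\operatorname{Mean}(v,r)$ projects $v(z)/r$ onto the unit ball and queries its $2d$ coefficients. From the answer vector $a$, it returns $rC_0Ua/\sqrt{2d}$. If $\|v(z)\|\le r$ for all $z$ and every answer has gap at most $\alpha$, then
$$\|\operatorname{Mean}(v,r)-Pv\|\le C_0r\alpha. \tag{2}$$

> **Algorithm 2: FedRWC.** Set $x_0=0$, $\rho=\epsilon/(4L)$ and $T=\lfloor25L\Delta/\epsilon^2\rfloor+1$. Let $g_{-1}$ be the gradient of one extra client at $x_0$. For $t=0,\dots,T-1$:
> 1. Compute $g_t$ by one call to $\operatorname{Mean}$, as specified below.
> 2. If $\|g_t\|\le3\epsilon/4$, return $x_t$.
> 3. Otherwise, round $x_t-\rho g_t/\|g_t\|$ to a nearest point $x_{t+1}$ of the lattice $\frac{\rho}{5\sqrt d}\mathbb Z^d$.

## 4 Theoretical analysis

After stating the assumptions, we treat the two variants in turn. For each, we first bound the update gap and then derive the cohort size.

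### 4.1 Assumptions

**Assumption 1 (Smooth global objective).** The gradient $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Bounded diversity).** $\|\nabla F_z(x)-\nabla f(x)\|\le\zeta$ for all $z$ and $x$.

**Assumption 3 (Smooth clients).** Every $\nabla F_z$ is $L$-Lipschitz.

The constants $L,\Delta,\zeta$ are known. Among our upper bounds, only Corollary 4.5 uses Assumption 3.

### 4.2 Update gap for trainers with bounded memory

Let $D\ge1$ be an integer. A *$D$-bit trainer* has at most $2^D$ states and a fixed initial state. Its query is determined by its state and the query number. Its next state is determined by these and the answer.

**Variant R** of Algorithm 1 takes $e_\ell=0$, and an objecting group rounds $\pi_\ell$ to a nearest multiple of $\gamma$. After each query, it finds the largest $\ell$ for which groups $\ell,\dots,R$ have together objected at least $D$ times since $s_\ell$ was last initialized or reset. If such an $\ell$ exists, it resets $s_1,\dots,s_\ell$ to zero.

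**Theorem 4.1 (Update gap with resets).** *Let $\beta\in(0,1)$, and set*
$$\kappa=\ln\frac{28kR(R+1)}{\gamma\beta},\qquad n=\left\lceil\frac{96\kappa\,(1+(D+R)\gamma)}{\gamma^2}\right\rceil .$$
*For every $P$ and every $D$-bit trainer asking at most $k$ queries, all answers of variant R have gap at most $\alpha$ with probability at least $1-\beta$. The number of clients is*
$$Rn=O\!\left(\frac{\iota^4}{\alpha^2}+\frac{\iota^3D}{\alpha}\right),\qquad \iota=\log\frac{2k}{\alpha\beta}.$$

The proof is in Appendix B. A union bound over the states would instead require about $D/\alpha^2$ clients.

#### 4.2.1 Reweighting with resets: FedRWC-R

FedRWC-R uses one copy of variant R and the estimate
$$g_t=g_{t-1}+\operatorname{Mean}\bigl(z\mapsto\nabla F_z(x_t)-g_{t-1},\ 2\zeta\bigr). \tag{3}$$

**Corollary 4.2 (Cohort size of FedRWC-R).** *Under Assumptions 1 and 2, let $0<\epsilon\le\zeta$ and $\beta\in(0,1)$. With the parameters in Appendix D.1 and with probability at least $1-\beta$, FedRWC-R returns $x$ with $\|\nabla f(x)\|\le\epsilon$ within $T$ rounds. It uses*
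$$N=O\!\left(\Bigl(\frac{\zeta^2}{\epsilon^2}+\frac{d\zeta}{\epsilon}\Bigr)\log^4\frac{2dT\zeta}{\epsilon\beta}\right)$$
*clients.*

The following standard two-point bound shows that the first term is necessary.

**Proposition 4.3 (Lower bound).** *Let $d\ge1$ and $\epsilon\le\min\{\zeta/8,\sqrt{L\Delta/2}\}$. Suppose an algorithm sees the entire functions of $N$ independently recruited clients. If it finds an $\epsilon$-stationary point with probability at least $2/3$ on every instance satisfying Assumptions 1–3, then $N\ge\zeta^2/(384\epsilon^2)$.*

In this accuracy range, the optimal cohort size is therefore $\tilde\Theta(\zeta^2/\epsilon^2)$ for every $d\le\zeta/\epsilon$.

### 4.3 Update gap for arbitrary trainers

**Variant N** of Algorithm 1 has no resets. Write $\operatorname{Lap}(\nu)$ for a Laplace variable of scale $\nu$. All draws below are independent.

Group $\ell$ holds a threshold noise $\tau_\ell\sim\operatorname{Lap}(\nu/2)$, which it redraws after each of its objections. For each query it uses $e_\ell=\operatorname{Lap}(\nu)-\tau_\ell$ and $e'_\ell=\operatorname{Lap}(\nu)$.

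Group $\ell$ also has an objection budget $B_\ell=2^{R-\ell}$. After a query in which some group reaches its budget, the algorithm *aborts* and answers zero from then on.

**Theorem 4.4 (Update gap with noise).** *Let $\theta\in(0,1]$ and $\beta,\delta\in(0,1)$, and set*
$$\kappa=\ln\frac{214kR^2}{\gamma\beta\delta},\qquad \nu=\frac{\gamma}{2\kappa},\qquad n=\left\lceil960\,\kappa^{3/2}\Bigl(\frac{\sqrt{R/\beta}}{\gamma^2}+\frac{\sqrt k}{\theta\gamma}\Bigr)\right\rceil .$$
*For every $P$ and every possibly randomized trainer asking at most $k$ queries, all answers of variant N have gap at most $\alpha$ with probability at least $1-\beta$. The interaction is $(\theta,\delta)$-private. For constant $\beta$, the number of clients is*
$$Rn=\tilde O\!\left(\frac1{\alpha^2}+\frac{\sqrt k}{\theta\alpha}\right),$$
*where $\tilde O$ hides powers of $\log(2k/(\alpha\delta))$.*

The proof is in Appendix C. If privacy is not required, take $\theta=1$ and $\delta=1/2$. The result then matches the lower bounds $\Omega(1/\alpha^2)$ and $\Omega(\sqrt k/\alpha)$ up to logarithms.

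#### 4.3.1 Reweighting with noise: FedRWC-N

Let $h=\lceil\log_2(\zeta/\epsilon)\rceil$. FedRWC-N uses independent copies $0,\dots,h$ of variant N. At round $t$, let $i\le h$ be the largest index for which $2^i$ divides $t$. Copy $i$ computes
$$g_t=\begin{cases}
g_{t-1}+\operatorname{Mean}\bigl(z\mapsto\nabla F_z(x_t)-g_{t-1},\ 2^{h+1}\epsilon\bigr),& i=h,\\[2pt]
g_{t-2^i}+\operatorname{Mean}\bigl(z\mapsto\nabla F_z(x_t)-\nabla F_z(x_{t-2^i}),\ 2^{i+1}\epsilon\bigr),& i<h.
\end{cases} \tag{4}$$

**Corollary 4.5 (Cohort size of FedRWC-N).** *Under Assumptions 1–3, let $0<\epsilon\le\min\{\zeta,L\Delta/\zeta\}$, $\theta\in(0,1]$ and $\delta\in(0,1)$. With the parameters in Appendix D.2 and with probability at least $9/10$, FedRWC-N returns $x$ with $\|\nabla f(x)\|\le\epsilon$ within $T$ rounds. It uses*
$$N=\tilde O\!\left(\frac{\zeta^2}{\epsilon^2}+\frac{\sqrt{dL\Delta\zeta}}{\theta\,\epsilon^{3/2}}\right)$$
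*clients, where $\tilde O$ hides powers of $\log(2dT\zeta/(\epsilon\delta))$. If also $\|\nabla F_z\|\le G$ everywhere, one may take $\zeta=2G$ and $g_{-1}=0$. The sequence of models is then $(\theta,\delta)$-private.*

**Compare FedRWC-N with private optimization.** For constant $L,\Delta,G$, Corollary 4.5 gives population gradient norm
$$\tilde O\!\left(N^{-1/2}+\bigl(\sqrt d/(N\theta)\bigr)^{2/3}\right).$$
Arora et al. (2023) obtain the second term for the *empirical* gradient. Their population bound is $\tilde O(N^{-1/3}+(\sqrt d/(N\theta))^{1/2})$, achieved in linear time.

## 5 Discussion on FedRWC-R and FedRWC-N

**Why reweighting helps.** The usual privacy argument bounds the bias of a sample average by the privacy parameter, which must therefore be as small as $\alpha$. Our proof only needs that parameter to be a small constant. A group may become substantially biased, but its weights correct the bias after few disagreements. Those disagreements are the only occasions on which the next group changes an answer.

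Using the earlier $\sqrt k/\alpha^2$ bound in (4) would give the geometric mean of $d\zeta^2/\epsilon^2$ and $L\Delta\zeta/\epsilon^3$. This never improves on the smaller of the two.

**Difference between the variants.** FedRWC-R is deterministic given the cohort and tolerates very long runs. With $\theta=1$, FedRWC-N has the smaller dimension term once $d\ge L\Delta/(\epsilon\zeta)$.

**Compare FedRWC with FedSRC-D.** Table 1 omits the rate stated for FedSRC-D by Wang et al. (2022). Its derivation claims that the second moment of the surrogate gradient tends to zero. This fails for the two clients $F_\pm(x)=x^2/2\pm\zeta x$ with one participant per round. For any sampling probabilities $p_\pm$, Cauchy–Schwarz gives
$$\sum_\pm\frac{(x\pm\zeta)^2}{4p_\pm}\ge\frac{(|x+\zeta|+|x-\zeta|)^2}{4}\ge\zeta^2 .$$

**What remains open.** We have no matching lower bound for stationarity when the dimension terms dominate. Our proofs also use the uniform bound in Assumption 2, and do not cover bounded variance alone.

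## 6 Practical implementation for FedRWC

Each iteration takes one communication round. Every client of the copy in use uploads one gradient or one gradient difference. The server then processes the $2d$ scalar queries itself.

Although $s_\ell$ is defined on the whole population, the server stores only its value at each recruited client. Clients therefore need no state, and the server's work is polynomial in $N$ and $d$. Privacy concerns the released models and assumes a trusted server.

The saving is in distinct clients. The cohort must remain available, and the total number of gradient evaluations, $O(NT)$, can exceed that of PAGE. We have not optimized constants or logarithms, and we report no experiments.

## A Techniques

Define the Huber function $H$ and the function $\Psi$ by
$$H(u)=\max_{|v|\le1}(uv-v^2/2),\qquad \Psi(u)=u+H(u).$$
Then $\Psi'=1+\operatorname{clip}$ is $1$-Lipschitz, and $|\Psi(u)|\le2|u|$. For a sample $S$ of size $n$ and a bounded score $s$, put
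$$V(S,s)=\frac1n\sum_{z\in S}\Psi(s(z))-Ps .$$
Our potential is
$$\Phi=\sum_{\ell=1}^R2^\ell V_\ell,\qquad V_\ell=V(S_\ell,s_\ell).$$
It is initially zero.

For the analysis only, append a *virtual group* $R+1$ with $\pi_{R+1}=Pq$. It objects if $|Pq-a_R|\ge4(R+1)\gamma=\alpha$. In that case, step 3 also adds $\gamma b_{R+1}q$ to $s_R$, where $b_{R+1}=\operatorname{sign}(Pq-a_R)$, and the analyzed run ends. Nothing before that moment is altered. It therefore suffices to show that the virtual group is unlikely to object.

**Lemma A.1 (Objections decrease the potential).** *Suppose $|e_\ell|,|e'_\ell|\le\gamma$ during a query. Let $J\subseteq\{2,\dots,R+1\}$ be the set of objecting groups other than group $1$. Then step 3 changes $\Phi$ by at most*
$$-\frac{\gamma^2}{4}\sum_{\ell\in J}2^\ell .$$

*Proof.* Whether or not group $\ell\le R$ objects,
$$|a_\ell-\pi_\ell|\le(4\ell+1)\gamma .$$
If $\ell\in J$, then $|\pi_\ell-a_{\ell-1}|\ge(4\ell-1)\gamma>\gamma$. Hence $b_\ell$ is the sign of $\pi_\ell-a_{\ell-1}$, and
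$$b_\ell(\pi_\ell-\pi_{\ell-1})\ge(4\ell-1)\gamma-(4\ell-3)\gamma=2\gamma. \tag{5}$$

Set $b_\ell=0$ for $\ell\notin J$. Step 3 adds $c_\ell q$ to $s_\ell$, where $c_\ell=\gamma(b_{\ell+1}-b_\ell/2)$. By the smoothness of $\Psi$ and (1), $V_\ell$ increases by at most
$$c_\ell(\pi_\ell-Pq)+c_\ell^2/2 .$$
Since $b_1=0$ and $\pi_{R+1}=Pq$, the weighted linear terms sum to
$$\sum_{\ell=1}^R2^\ell c_\ell(\pi_\ell-Pq)=\gamma\sum_{\ell\in J}2^{\ell-1}b_\ell(\pi_{\ell-1}-\pi_\ell)\le-\gamma^2\sum_{\ell\in J}2^\ell ,$$
where we used (5). Also $c_\ell^2/2\le\gamma^2(b_{\ell+1}^2+b_\ell^2/4)$. The weighted quadratic terms thus sum to at most $\frac34\gamma^2\sum_{\ell\in J}2^\ell$. Adding the two bounds proves the lemma. ∎

The next two lemmas limit how far the potential can fall.

**Lemma A.2 (Fixed scores).** *Let $S\sim P^n$, and let $s$ be fixed with $\|s\|_\infty\le\Lambda$, where $\Lambda\ge1$. For every $y>0$,*
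$$\Pr\bigl[V(S,s)<-2\Lambda y/n\bigr]\le e^{-y}.$$

*Proof.* Put $\lambda=1/(2\Lambda)$. For $|u|\le\Lambda$, we have $H(u)\ge\lambda u^2$ and $|\lambda u|\le1/2$. Therefore
$$e^{-\lambda\Psi(u)}\le e^{-\lambda u-\lambda^2u^2}\le1-\lambda u .$$
It follows that $Pe^{-\lambda\Psi(s)}\le1-\lambda Ps\le e^{-\lambda Ps}$. By independence, $\mathbb Ee^{-\lambda nV(S,s)}\le1$. Markov's inequality finishes the proof. ∎

**Lemma A.3 (Private scores).** *Let $S\sim P^n$. Suppose a $(\theta,\delta)$-private algorithm, with $\theta\le1/4$, produces from $S$ a function $s$ with $\|s\|_\infty\le\Lambda$. Then*
$$\mathbb EV(S,s)\ge-8\theta^2-4\delta\Lambda .$$

*Proof.* Let $\phi=\Psi\circ s$. Its positive and negative parts $\phi_\pm$ are at most $2\Lambda$. Replacing the $j$th client $z_j$ by an independent copy gives an output with the same marginal law that is independent of $z_j$. Privacy thus gives
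$$\mathbb E\phi_+(z_j)\ge e^{-\theta}\,\mathbb EP\phi_+-2\delta\Lambda,\qquad \mathbb E\phi_-(z_j)\le e^{\theta}\,\mathbb EP\phi_-+2\delta\Lambda .$$
Subtract and average over $j$. Using $|e^{\pm\theta}-1|\le2\theta$ and $|\phi|\le2|s|$, we get
$$\mathbb EV(S,s)\ge\mathbb EP\bigl[H(s)-4\theta|s|\bigr]-4\delta\Lambda .$$
Taking $v=4\theta\operatorname{sign}(u)$ in the definition of $H$ shows that $H(u)-4\theta|u|\ge-8\theta^2$. ∎

**Lemma A.4 (Dwork and Roth, 2014, Theorems 3.6, 3.23 and 3.20).** *Consider statistics that change by at most $b$ when one sample is replaced.*

1. *Releasing one such statistic plus $\operatorname{Lap}(\nu)$ is $(b/\nu,0)$-private.*
2. *Perturb a threshold once by $\operatorname{Lap}(\nu/2)$, and perturb each of a sequence of adaptively chosen statistics by $\operatorname{Lap}(\nu)$. Reporting the comparisons up to and including the first exceedance is $(4b/\nu,0)$-private.*
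3. *For every $\delta\in(0,1)$, an adaptive composition of $B$ mechanisms that are each $(\theta_0,0)$-private is $\bigl(\theta_0\sqrt{2B\ln(1/\delta)}+B\theta_0(e^{\theta_0}-1),\ \delta\bigr)$-private.*

## B Proof of Theorem 4.1

Every $a_\ell$ lies in $\gamma\mathbb Z\cap[-3,3]$, a set of size at most $7/\gamma$. Put
$$E=7k(R+1)/\gamma,\qquad \Lambda=1+(D+R)\gamma,$$
so that $e^\kappa=4RE/\beta$.

**Windows.** The resets of $s_\ell$ divide the analyzed run into *$\ell$-windows*. An *event* of an $\ell$-window is an objection during that window by one of the groups $\ell,\dots,R+1$.

A window has at most $D-1$ events before its last query, and hence at most $D+R$ events in total. Each event changes $s_\ell$ by at most $\gamma$ in supremum norm. Nothing else changes $s_\ell$ within the window.

**Replaying a window.** The *record* of a window lists, for each event, its query number, its group and the value announced. For the virtual group, it lists the sign instead of a value. Unless the window is the first one, the record also contains its starting query number and the trainer's state at that time.

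There are at most $E^j$ records with $j$ events for the first window. For later windows there are at most $k2^DE^j$.

Fix $S_1,\dots,S_{\ell-1}$. The record then determines the final function $s_\ell$ of the window, by the following replay.

1. At the start, the scores and reset counters of groups $1,\dots,\ell$ are zero.
2. The trainer's state determines the query, and the fixed groups determine $a_0,\dots,a_{\ell-1}$.
3. The record determines $a_\ell,\dots,a_R$. It therefore determines all signs, the updates to $s_1,\dots,s_\ell$, and the trainer's next state.
4. Resets inside the window involve only groups below $\ell$, whose counters are known.

We continue until the last recorded event. This replay can be performed on any list with at most one entry per query and group, and it never reads $S_\ell$. For at most $D+R$ events, it produces a function bounded by $\Lambda$.

**Union bound.** Apply Lemma A.2 to each replayed function with $1\le j\le D+R$ events. Take $y=j\kappa$ for a first window and $y=(j+D)\kappa$ for a later one. Since $e^\kappa\ge2k$, the total failure probability is at most
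$$R\sum_{j\ge1}E^je^{-j\kappa}\bigl(1+k2^De^{-D\kappa}\bigr)\le2R\sum_{j\ge1}\Bigl(\frac{\beta}{4R}\Bigr)^j\le\beta .$$
Outside this event, every $\ell$-window with $j$ events ends, just before any reset, with
$$V_\ell\ge-\frac{2\Lambda\kappa}{n}\Bigl(j+D\,\mathbf 1\{\text{the window is not the first}\}\Bigr). \tag{6}$$
This also holds for $j=0$, since then $s_\ell=0$.

**Counting objections.** Let $O_\ell$ be the number of objections by group $\ell$, and put
$$O_{\ge\ell}=\sum_{i=\ell}^{R+1}O_i,\qquad A=\sum_{\ell=1}^{R+1}2^\ell O_\ell .$$
The $\ell$-windows contain $O_{\ge\ell}$ events in total, and $\sum_\ell2^\ell O_{\ge\ell}\le2A$.

A reset whose largest index is $i$ ends an $i$-window with at least $D$ events. There are thus at most $O_{\ge i}/D$ such resets. If $W_\ell$ is the number of $\ell$-windows other than the first, then
$$\sum_\ell2^\ell DW_\ell\le\sum_\ell2^\ell\sum_{i\ge\ell}O_{\ge i}\le2\sum_i2^iO_{\ge i}\le4A .$$

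Every window starts with $V_\ell=0$. Hence the sum of the final values $2^\ell V_\ell$, over all groups and windows, equals the total change in $\Phi$ caused by step 3. Bounding this sum below by (6) and above by Lemma A.1 gives
$$\frac{\gamma^2}{4}(A-2O_1)\le\frac{12\Lambda\kappa}{n}A\le\frac{\gamma^2}{8}A .$$
Therefore $A\le4O_1\le4k<2^{R+1}$, which forces $O_{R+1}=0$. Every answer has gap less than $\alpha$.

The bound on $Rn$ follows from $R,\kappa=O(\iota)$ and $R\gamma\le1/4$. ∎

## C Proof of Theorem 4.4

The analyzed run ends after an abort, an objection by the virtual group, or the last query. Call the first two outcomes *failure*. Without failure, every answer is accurate.

**Privacy of one group.** Fix the other groups, their noise, and the trainer's randomness. The queries, the proposals $a_{\ell-1}$ and the function $s_\ell$ are then determined by group $\ell$'s earlier outputs.

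Given these outputs, replacing one client of $S_\ell$ changes each of $\pi_\ell$ and $|\pi_\ell-a_{\ell-1}|$ by at most $4/n$. Divide the outputs of group $\ell$ into blocks, each ending with an objection and its announced value. The last block may be cut short. By Lemma A.4(1) and (2), each block is $(\theta_0,0)$-private, with
$$\theta_0=\frac{20}{n\nu}=\frac{40\kappa}{n\gamma}.$$

There are at most $B_\ell\le B_1\le4k$ blocks. The choice of $n$ ensures that
$$\theta_\ell:=3\theta_0\sqrt{\kappa B_\ell}\le\theta/4 .$$
In particular, $\theta_0\sqrt{B_\ell}\le1/12$, so $B_\ell\theta_0(e^{\theta_0}-1)\le\theta_0\sqrt{B_\ell}$. By Lemma A.4(3), the outputs of group $\ell$ are $(\theta_\ell,e^{-\kappa})$-private.

The whole interaction is a function of these outputs. So is the final score $s_\ell$ of the analyzed run, because the virtual group uses only the interaction and the fixed distribution $P$. Each entry of the cohort belongs to one group, and $e^{-\kappa}\le\delta$. This proves the privacy claim.

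**Lower bound on the potential.** Only objections by groups $\ell$ and $\ell+1$ change $s_\ell$, and each of them objects at most $B_\ell$ times. Thus $\|s_\ell\|_\infty\le2\gamma B_\ell$ always. Since $2^\ell B_\ell=2^R$, Lemma A.3 gives, at the end of the run,
$$\mathbb E\Phi\ge-R2^R\bigl(72\kappa\theta_0^2+8\gamma e^{-\kappa}\bigr). \tag{7}$$
We also have $|V_\ell|\le3\|s_\ell\|_\infty$, so $|\Phi|\le6\gamma R2^R$ always.

**Upper bound on the potential.** At most $3kR$ Laplace variables are used. Let $\mathcal G$ be the event that all of them have magnitude at most $\gamma/2$. Then $\Pr[\mathcal G^c]\le3kRe^{-\kappa}$.

On $\mathcal G$, Lemma A.1 applies to every query, so $\Phi\le0$. Group $1$ cannot reach its budget, because $B_1>k$. Failure therefore means that some group $\ell\ge2$ objects $B_\ell$ times, or that the virtual group objects once. On $\mathcal G$, either case gives $\Phi\le-\gamma^22^R/4$. Hence
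$$\mathbb E\Phi\le-\frac{\gamma^22^R}{4}\Pr[\text{failure and }\mathcal G]+18\gamma kR^22^Re^{-\kappa}. \tag{8}$$

Combining (7) and (8), and adding $\Pr[\mathcal G^c]$, yields
$$\Pr[\text{failure}]\le\frac{288R\kappa\theta_0^2}{\gamma^2}+\frac{107kR^2e^{-\kappa}}{\gamma}.$$
The first term is at most $\beta/2$ by the choice of $n$. The second is at most $\beta/2$ by the choice of $\kappa$. ∎

## D Proofs of the cohort size bounds

**Lemma D.1 (Descent).** *Under Assumption 1, suppose every estimate computed by Algorithm 2 satisfies $\|g_t-\nabla f(x_t)\|\le\epsilon/8$. Then the algorithm returns an $\epsilon$-stationary point.*

*Proof.* A returned point has gradient norm at most $7\epsilon/8$.

Suppose the algorithm does not stop at round $t$. Then $\|\nabla f(x_t)\|\ge5\epsilon/8$. Write $x_{t+1}=x_t-\rho(u+w)$, where $u=g_t/\|g_t\|$ and the rounding error satisfies $\|w\|\le1/10$. We have
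$$\langle\nabla f(x_t),u+w\rangle\ge\tfrac9{10}\|\nabla f(x_t)\|-\tfrac\epsilon4\ge\tfrac{5\epsilon}{16}.$$
By smoothness,
$$f(x_t)-f(x_{t+1})\ge\frac{5\epsilon\rho}{16}-\frac L2(1.1\rho)^2\ge\frac{\epsilon^2}{25L}.$$
Taking $T$ such steps would decrease $f$ by more than $\Delta$, which is impossible. ∎

Whatever the answers are, every step satisfies $L\|x_{t+1}-x_t\|\le1.1L\rho<0.3\epsilon$.

### D.1 Cohort size of FedRWC-R

Take $k=2dT$ and $\alpha=\epsilon/(16C_0\zeta)$, and condition on the extra client. Between queries, Algorithm 2 needs to remember only the following:

- the $d$ integer lattice coordinates of $x_t$, each of magnitude at most $6T\sqrt d$;
- the sum of the earlier answer vectors, which determines $g_{t-1}$ through (3), and whose $2d$ entries are multiples of $\gamma$ of magnitude at most $3T$;
- at most $2d$ answers from the current round, and whether it has stopped.

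It is therefore a $D$-bit trainer with $D=O(d\log(dT/\gamma))$. Run variant R with this $D$. By Theorem 4.1, all answers have gap at most $\alpha$ with probability at least $1-\beta$.

On this event, we show by induction that $\|g_t-\nabla f(x_t)\|\le\epsilon/8$. At $t=0$, Assumption 2 gives $\|\nabla F_z(x_0)-g_{-1}\|\le2\zeta$. At later rounds, the induction hypothesis gives
$$\|\nabla F_z(x_t)-g_{t-1}\|\le\zeta+0.3\epsilon+\epsilon/8\le2\zeta. \tag{9}$$
In both cases (2) applies, and it bounds the error of $g_t$ by $2C_0\zeta\alpha=\epsilon/8$.

Lemma D.1 gives stationarity. Substituting $k,\alpha,D$ into Theorem 4.1 gives the cohort size in Corollary 4.2. ∎

### D.2 Cohort size of FedRWC-N

The condition on $\epsilon$ implies $2^h<2\zeta/\epsilon\le T\le26L\Delta/\epsilon^2$. Give copy $i$ the parameters
$$k_i=2d\lceil T/2^i\rceil\le\frac{4dT}{2^i},\qquad \alpha_i=\frac{1}{2^{i+4}(h+1)C_0},\qquad \beta=\frac1{10(h+1)} .$$
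It receives at most $k_i$ queries, all with values in $[-1,1]$.

From the viewpoint of one copy, Algorithm 2 and the other copies together form a randomized trainer. By Theorem 4.4 and a union bound, all copies are accurate with probability at least $9/10$.

On this event, we show by induction that each call satisfies the radius condition of (2), and that $\|g_t-\nabla f(x_t)\|\le\epsilon/8$.

- For $i<h$, Assumption 3 bounds the queried difference by $0.3\cdot2^i\epsilon$.
- For $i=h$, the queried vector has norm at most $2\zeta\le2^{h+1}\epsilon$. This follows from (9), or from the initialization when $t=0$.

By (2), each call thus has error at most $\epsilon/(8(h+1))$.

If $2^h$ divides $t$, the error of $g_t$ is that of a single call. Otherwise, passing from $t$ to $t-2^i$ in (4) clears one of the $h$ lowest binary digits of $t$. The error of $g_t$ is therefore a sum of at most $h+1$ call errors. This completes the induction, and Lemma D.1 applies.

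The total number of clients is
$$1+\sum_{i=0}^h\tilde O\!\left(4^i+\frac{\sqrt{dT2^i}}{\theta}\right)=\tilde O\!\left(\frac{\zeta^2}{\epsilon^2}+\frac{\sqrt{dL\Delta\zeta}}{\theta\,\epsilon^{3/2}}\right).$$

If gradients are bounded by $G$ and $\zeta=2G$, then $g_{-1}=0$ satisfies the initial radius condition, so no extra client is needed. Each entry of the cohort then affects the models only through the answers of its own copy. Theorem 4.4 gives $(\theta,\delta)$-privacy. This proves Corollary 4.5. ∎

### D.3 Lower bound

Let $z\in\{-1,1\}$ have mean $+\mu$ or $-\mu$, where $\mu=4\epsilon/\zeta\le1/2$. Define
$$F_z(x)=\frac L2\|x\|^2-\frac\zeta2\,z\,x^{(1)},$$
where $x^{(1)}$ is the first coordinate. Both populations satisfy Assumptions 1–3, with initial gap $2\epsilon^2/L\le\Delta$.

Their global gradients differ by a vector of norm $4\epsilon$ at every point. Hence no point is $\epsilon$-stationary for both. An algorithm that succeeds with probability $2/3$ on both populations forces the two laws of the cohort to have total variation distance at least $1/3$.

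The Kullback–Leibler divergence for one client is at most its $\chi^2$ divergence,
$$\frac{4\mu^2}{1-\mu^2}\le\frac{256\epsilon^2}{3\zeta^2}.$$
Pinsker's inequality gives $256N\epsilon^2/(3\zeta^2)\ge2/9$. Thus $N\ge\zeta^2/(384\epsilon^2)$, which proves Proposition 4.3. ∎
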